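# Compositional Interpretations of Refinement Types in Pure LF Forget All Sorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system LFR of Lovas and Pfenning refines the types of LF by sorts, with subsorting and intersections. They interpret it in LF extended with proof irrelevance, which hides the choice of a sorting derivation. We ask whether a different encoding of sorts could achieve this in LF itself. Call an interpretation *compositional* if it is defined on all LFR contexts, translates each hypothesis to a finite block of LF hypotheses, does not depend on derivations, and commutes with hereditary substitution. The target signature and the blocks are arbitrary.

We prove that every compositional interpretation in pure LF collapses: all subsort coercions become isomorphisms, and up to natural isomorphism the interpretation factors through the erasure of sorts. Consequently, no LFR signature with a well-formed atomic sort has an encoding in LF that is both compositional and bijective. The proof uses hypotheses of higher-order sorts, and an example shows that the collapse can fail when only atomic hypotheses are interpreted.

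## 1. Introduction

A representation in the logical framework LF [HHP93] is adequate when it gives a bijection with canonical forms that commutes with substitution. The same standard can be applied to an extension of the framework. If the extension can be represented in LF in this way, then it is only a convenient notation.

Lovas and Pfenning [LP10] extend LF with refinement types, or *sorts*. They interpret the resulting system, LFR, by reading sorts as predicates and sorting derivations as proofs. Since a judgment may have several derivations, they use proof irrelevance [Pfe01] to obtain coherence. They offer the complexity of their translation as evidence that refinements are a fundamental construct. This evidence concerns one translation, and there are many other ways to encode a sort: by explicit coercions, by indices on a type family, by continuations, or by combinations of these. Can any of them do without an extension of LF?

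As a small example, consider a disjunction that is true whenever either argument is.

> $\mathit{bool} : \mathsf{type}.\qquad \mathit{true} \sqsubset \mathit{bool}.$
>
> $\mathit{or} : \mathit{bool}\to\mathit{bool}\to\mathit{bool}.$
>
> $\mathit{or} :: (\mathit{true}\to\top\to\mathit{true})\wedge(\top\to\mathit{true}\to\mathit{true}).$

If $x$ and $y$ are both true, then $\mathit{or}\ x\ y$ is true for two reasons, which a coherent translation must identify. This defeats an encoding by ordinary predicates. It does not defeat every encoding, for we will see that a vacuous binder can make the identification in pure LF. An impossibility proof must therefore account for everything that higher-order terms can do.

Our main result is the following (Theorem 6.3 below).

> For every LFR signature and every compositional interpretation of all its contexts in pure LF, the coercion interpreting a subsorting $S\le T$ is an isomorphism. It does nothing but permute variables and arguments.

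The chief difficulty is that an interpretation need not send function sorts to function types, or intersections to products. We know only which equations its terms satisfy, and must recover their shape from these equations.

Earlier work has mostly studied the coherence of particular translations. Breazu-Tannen et al. [BCGS91] give a coherent coercion semantics for subtyping without intersections. Reynolds [Rey91] treats intersections as limits in a semantic category. Dunfield [Dun12] elaborates them into products and notes that the result is not coherent. Fluet and Pucella [FP06] encode first-order subtyping by type indices. The closest negative results we know are those of Tang et al. [T+23], which exclude certain encodings of record and variant subtyping by polymorphism, provided the translation changes only type information. Our translations may change terms arbitrarily, and we know of no earlier impossibility theorem for refinements in this generality.

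We begin by defining interpretations and giving two examples (Section 2). We then set up a language for the shape of canonical forms (Section 3). A counting argument shows that a certain coercion cannot discard arguments (Section 4), and an algebraic argument shows that its image must then contain the identity function (Section 5). The collapse follows (Section 6), and we close with its scope (Section 7).

## 2. Interpretations and Examples

We use LFR as defined in [LP10]. Terms are $\beta$-normal and $\eta$-long, and substitution is hereditary. We leave $\eta$-expansions implicit. Sorts are
$$S,T ::= Q \mid \Pi x{::}S.\,T\mid \top\mid S\wedge T,$$
where $Q$ is atomic. Each sort refines a type, written $S\sqsubset A$, and only well-typed terms are sort-checked. Every term of type $A$ has sort $\top\sqsubset A$. For sorts refining the same type in $\Gamma$, the subsorting $S\le T$ means $\Gamma,x{::}S\vdash x\Leftarrow T$.

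We need the identity and substitution principles [LP10, §3.3]: a variable checks against its declared sort, well-sorted substitution preserves sorting, and substitution is associative and unital. Thus well-formed contexts form a category. A morphism $\theta:\Gamma'\to\Gamma$ supplies well-sorted terms over $\Gamma'$ for the variables of $\Gamma$. The same holds for LF.

**Definition 2.1 (Compositional Interpretation).** A *compositional interpretation* $F$ of an LFR signature in an LF signature assigns an LF context $F\Gamma$ to every LFR context $\Gamma$, and an LF substitution $F\theta:F\Gamma'\to F\Gamma$ to every $\theta:\Gamma'\to\Gamma$, such that:

1. $F$ preserves identities and composition.
2. $F(\cdot)=\cdot$ and $F(\Gamma,x{::}S)=F\Gamma,F_\Gamma(S)$ for a finite list of declarations $F_\Gamma(S)$, the *block* of $S$. The substitution that forgets $x$ is sent to the one that forgets its block.
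3. For $\theta:\Gamma'\to\Gamma$ we have $F_{\Gamma'}(S[\theta])=F_\Gamma(S)[F\theta]$, and $F(\theta,x/x)$ is $F\theta$ extended by the identity on this block.

Coherence is part of the definition, since $F\theta$ depends on $\theta$ and its two contexts but not on a derivation.

Let $S_1,\dots,S_n,S$ be sorts in a fixed $\Gamma$. A term $\Gamma,x_1{::}S_1,\dots,x_n{::}S_n\vdash N\Leftarrow S$ determines a substitution that is the identity on $\Gamma$. Its image gives a tuple $F(N)$ instantiating $F_\Gamma(S)$ in the context $F\Gamma,F_\Gamma(S_1),\dots,F_\Gamma(S_n)$. By the definition, a variable at its declared sort is sent to its block, and substitution is sent to substitution. If $S\le T$, the image of $x{::}S\vdash x\Leftarrow T$ is the *coercion* $c_{S,T}$.

With proof irrelevance in the target, one can take the block of $S\sqsubset A$ to be $x{:}A,\ \hat x{\div}\hat S(x)$, where $\hat S$ is the predicate of [LP10, §6]. Equations between substitutions then ignore the proof components. We now try to manage without this device.

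### 2.1. Example: Predicates

Return to $\mathit{or}$. Suppose the block of $\top$ is $x{:}\mathit{bool}$, the block of $\mathit{true}$ is $x{:}\mathit{bool},\ \hat x{:}P\,x$, and the coercion drops $\hat x$.

In the context $x{::}\mathit{true},\ y{::}\top$, the proof that $\mathit{or}\ x\ y$ is true cannot mention $\hat y$. In the context $x{::}\top,\ y{::}\mathit{true}$, it cannot mention $\hat x$. Both proofs must equal the one for $x{::}\mathit{true},\ y{::}\mathit{true}$. Hence that proof mentions neither, and establishes $P\,(\mathit{or}\ x\ y)$ for arbitrary $x$ and $y$. This is the familiar conflict between parallel disjunction and stability [Ber78].

### 2.2. A Second Example: Vacuous Binders

That argument relied on the coercion being a projection. Consider instead this LF signature.

> $w:\mathsf{type}.\qquad \mathit{tm}:(w\to w)\to\mathsf{type}.$
>
> $\mathit{or}':\Pi b_1.\ \mathit{tm}\ b_1\to\Pi b_2.\ \mathit{tm}\ b_2\to \mathit{tm}\ (\lambda z.\,b_1\,(b_2\,z)).$

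Give $\top\sqsubset\mathit{bool}$ the block $b{:}w\to w,\ m{:}\mathit{tm}\ b$, and give $\mathit{true}$ the block $c{:}w,\ m{:}\mathit{tm}\,(\lambda z.c)$.

In a context of such blocks, the inhabitants of $\mathit{tm}$ are exactly the $\mathit{or}'$-trees over the variables $m$. The index of a tree is the composite of the indices of its leaves. It ignores its argument exactly when some leaf has sort $\mathit{true}$, which is exactly when the corresponding LFR term has sort $\mathit{true}$.

For hypotheses of these two sorts, we thus have a coherent bijection that commutes with substitution. Its coercion $(\lambda z.c,\ m)$ is not invertible. Our theorem implies that this encoding cannot be extended to all contexts.

## 3. The Shape of Canonical Forms

Fix a compositional interpretation $F$, a context $\Gamma$, and sorts $S\le T$ refining $A$ in $\Gamma$.

### 3.1. A Monoid and an Ideal

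Until Section 6 we need only simple types in the target. We erase dependencies, identify all base types with a single type $\iota$, and treat the variables of $F\Gamma$ as constants. We allow fresh constants of any type, and keep all terms in long normal form.

A block is now a list of simple types. A *map* $Y\to Z$ is a tuple of terms of the types in $Z$, with free variables of the types in $Y$. An *element* of $Z$ is a map from the empty block. A single letter may stand for a whole block of variables.

Consider two refinements of $A\to A$:
$$E=(S\to S)\wedge(T\to T),\qquad I=T\to S .$$
We have $I\le E$, and $e=\lambda z.z$ has sort $E$. The composite $x\cdot y=\lambda z.\,x\,(y\,z)$ has sort $E$ when both factors do, and sort $I$ when moreover one factor does.

We use the same names for the images of these sorts and operations under $F$, and write $i:I\to E$ for the coercion. For variables $x$ of block $E$ and $a,b$ of block $I$, compositionality gives
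$$e\cdot x=x=x\cdot e,\qquad e\cdot a=a=a\cdot e, \tag{1}$$
$$i(x\cdot a)=x\cdot i(a),\qquad i(a\cdot x)=i(a)\cdot x, \tag{2}$$
$$i(a)\cdot b=a\cdot i(b). \tag{3}$$
Equation (3), an analogue of the Peiffer identity for crossed modules, holds in $I$. It identifies the two reasons for which a composite of two functions of sort $I$ has sort $I$.

Our goal is to find an element $a_0$ of $I$ with $i(a_0)=e$ (Theorem 5.3 below).

### 3.2. Ports and Routes

The following notions are a syntactic form of the moves, views and copycat strategies of game semantics [HO00].

A *port* of a block is a nonempty sequence $j_1\dots j_k$ that selects its $j_1$-th type, then the $j_2$-th argument type of that type, and so on. A port is *odd* or *even* according to its length. We write $q_1,\dots,q_k=q$ for the prefixes of a port $q$ of length $k$, and call $q_{k-1}$ its *parent*.

We view a map $f:Y\to Z$ as a forest. A *node* is an occurrence of a subterm $\lambda\vec z.\,h\,M_1\dots M_m$, with *head* $h$, *body* $h\,M_1\dots M_m$, and children $M_1,\dots,M_m$. A *branch* is a path from a root to a node. Regard the constants as a further block $C$. Each node receives two ports, its *entry* and its *exit*:

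- The $j$-th root has entry $j$ in $Z$. The $j$-th free variable has port $j$ in $Y$, and similarly for constants in $C$.
- The $j$-th variable bound at a node with entry $q$ has port $qj$.
- The exit of a node is the port of its head. The $j$-th child of a node with exit $q$ has entry $qj$.

Thus odd ports of $Z$ are entries and even ports of $Z$ are exits. For $Y$ and $C$ it is the reverse.

The identity map of $Y$ has one node for each port $q$, whose entry and exit are the two copies of $q$. Given closed terms $\kappa(q):\iota\to\iota$, let $\eta^\kappa$ be the result of applying $\kappa(q)$ to the body of that node, for every $q$.

**Lemma 3.1 (Wrapping).** *Composing a map with $\eta^\kappa$, on either side, replaces the body $B$ of each node with entry $o$ and exit $p$ by $\kappa(o)(\kappa(p)\,B)$. Here $\kappa$ is taken to be the identity on ports outside the block along which we compose.*

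*Proof.* It suffices to treat the case where the $\kappa(q)$ are fresh constants, and then substitute for them. Follow the induction on types and terms showing that $\eta$-expansion is a unit for substitution. Each argument meets the node of the expansion for its entry, which contributes $\kappa(o)$. Its head is replaced by the node of the expansion for its exit, which contributes $\kappa(p)$. ∎

Let $q$ be a port of $Z$ of length $k$. We single out two kinds of branches of $f$.

- A *copy path* for $q$ is a branch $n_1,\dots,n_k$ for which there is a port $q'$ of $Y$, the *partner* of $q$, with the following property. For odd $j$, the node $n_j$ has entry $q_j$ and exit $q'_j$. For even $j$, it has entry $q'_j$ and exit $q_j$.
- If $q$ is even, a *route* to $q$ is a branch that ends with exit $q$, has no constant heads, and whose exits in $Z$ are exactly $q_2,q_4,\dots,q_k$, once each.

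By scoping, every branch ending with exit $q$ begins with entry $q_1$ and contains each of the exits $q_2,\dots,q_{k-2}$, followed immediately by the entry that is the next prefix of $q$. So a route has no more exits in $Z$ than it must.

A copy path for an even port is a route, but not conversely. The map $a\mapsto\lambda z.\,a\,(a\,z)$ has a route to the port of $z$ but no copy path. The map $c\mapsto\lambda z.c$ of Section 2.2 has neither.

Let $\bot:\iota$ be a fresh constant. Write $z\sqsubseteq z_1$ if $z$ arises from $z_1$ by replacing some bodies with $\bot$.

**Lemma 3.2 (Copying).** *Let $\mathcal Q$ be a prefix-closed set of ports of $Z$. Suppose $f:Y\to Z$ has copy paths for these ports, with an injective, prefix-preserving partner function $q\mapsto q'$. Let $z$ be an element of $Z$ whose nodes with body other than $\bot$ have entry and exit in $\mathcal Q$. Let its* transport *$z'$ be the element of $Y$ that has those same nodes, with ports renamed to their partners, and body $\bot$ elsewhere.*

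1. *If $b\sqsupseteq z'$, then $f(b)\sqsupseteq z$.*
2. *Let $v$ be a node of $z$ with entry in $\mathcal Q$. Suppose its counterpart in $b\sqsupseteq z'$ has an exit $p$ with parent $q'$, where $q\in\mathcal Q$. Let $n$ be the node with entry $p$ that follows the copy path for $q$. If the exit $o$ of $n$ lies in $Y$, and every node of $b$ with entry $o$ has body $\bot$, then $f(b)$ has body $\bot$ at $v$.*

*Proof.* Normalize $f(b)$ from the roots downward along $z$. We maintain the following invariant at each node $v$ with entry in $\mathcal Q$.

The body that remains to be normalized is that of the counterpart of $v$ in $b$. In it, each variable bound at or above the counterpart, with port $p$ and parent $q'$, is replaced by the subterm of $f$ with entry $p$ following the copy path for $q$. In that subterm, variables with ports in $Z$ stand for the corresponding bound variables of the output. A variable with port $o$ in $Y$ is replaced by an instance of a subterm of $b$ with entry $o$.

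At a root, the invariant holds by the first node of the copy path. If $v$ has exit $q\in\mathcal Q$, the head of its counterpart is replaced by the last node of the copy path for $q$. That node emits the head of $v$. Each of its children with entry in $\mathcal Q$ continues a copy path, and so calls the corresponding child in $b$. This preserves the invariant and proves (1).

In (2), the head of the counterpart is replaced by $n$, and the head of $n$ by a term with body $\bot$. ∎

## 4. Existence of Routes

The goal of this section is to show that every even port of $E$ has a route in $i$ (Theorem 4.2 below).

The idea is as follows. If $i$ discarded an argument, then any one factor of a long product $x_1\cdots x_n$ could make a certain leaf disappear by having sort $I$. Abstracting over a set of factors forces the interpretation to hold one of them responsible for that leaf. We show that each factor can pass this responsibility to only boundedly many others, which is impossible for large $n$.

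### 4.1. Abstracting over Factors

We use three more sorts:
$$\Phi=E\to E,\qquad \Psi=(E\to E)\wedge(I\to I),\qquad \Theta=(E\to E\to E)\wedge(E\to I\to I).$$
Let $k$ and $k_j$ have sort $\Phi$, let $\psi$ have sort $\Psi$, let $f$ have sort $\Theta$, and let $x,y,u,x_j$ have sort $E$.

Fix $n$, an index $p\le n$, and a nonempty $U\subseteq\{1,\dots,n\}$. Put $z_j=x$ for $j\in U$ and $z_j=y$ otherwise. The following LFR terms are well-sorted. All products have $n$ factors, and in $f_p$ and $G_p$ the bare $x$ is the $p$-th.
$$\begin{aligned}
\mathit{id}&=\lambda x.\,x &&\Leftarrow\Phi, &\qquad \mathit{const}(y)&=\lambda x.\,y&&\Leftarrow\Phi,\\
f_p&=\lambda u.\lambda x.\ u\cdots x\cdots u&&\Leftarrow\Theta, & G(f,k)&=\lambda x.\,f\,(k\,x)\,x&&\Leftarrow\Psi,\\
\psi_U&=\lambda x.\ z_1\cdots z_n&&\Leftarrow\Psi, & G_p(\vec k)&=\lambda x.\,(k_1x)\cdots x\cdots(k_nx)&&\Leftarrow\Psi.
\end{aligned}$$

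Again we keep the same names for their images. We write $@$ for the images of application, which need not be applications in the target. Let $\theta_U$ substitute $\mathit{id}$ for $k_j$ when $j\in U$, and $\mathit{const}(y)$ otherwise. Compositionality gives
$$\psi@\,i(a)=i(\psi@a),\qquad G(f_p,k)=G_p(k,\dots,k),\qquad \psi_U=G_p(\vec k)\theta_U\quad(p\in U).$$

Let $t$ be any map out of $E$, possibly containing a fresh constant $d:\iota$. Define
$$O=t(x_1\cdots x_n),\qquad W=t(\psi@x),\qquad H=t(f@(u,x)),\qquad V=H[k@x/u].$$
Only $O$ depends on $n$. Write $O\langle M_j\rangle$ for the result of substituting $x$ for $x_p$ and $M_j$ for every other $x_j$. For $p\in U$, compositionality gives
$$W[G(f,k)/\psi]=V,\qquad W[G_p(\vec k)/\psi]=O\langle k_j@x\rangle,$$
$$W[\psi_U/\psi]=O\langle z_j\rangle,\qquad H[f_p/f]=O\langle u\rangle .$$
The last two terms differ from $O$ only by renaming free variables, so we identify their nodes with those of $O$.

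### 4.2. Links

Call the variables of the blocks $x,y,u,x_j$ *anchors*. A *link* joins a node with head $d$ to an ancestor whose head is an anchor. We write $M^+$ for the term $M$ with all possible links. We write $M\subseteq M'$ if the underlying terms agree and every link of $M$ is a link of $M'$.

Substitution carries links along just as it carries binding. Formally, give every argument of an anchor an extra bound variable of type $\iota$. Replace each occurrence of $d$ by its own fresh constant, applied to the extra variables of the ancestors to which it is linked. Any substitution $\theta$ of $d$-free terms for symbols other than $d$ and the anchors acts on this encoding. The extra binders are never reduced, since their anchors are never replaced. Consequently:

- **(L1)** Substitutions on linked terms compose, and they preserve $\subseteq$.
- **(L2)** Each $d$-node of $M\theta$ is a copy of a $d$-node of $M$, and its links are the copies of that node's links.
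- **(L3)** If $\theta$ replaces only variables, a copy has at least as many ancestors with constant heads as its original.

For (L3), rename the occurrences of constants apart and treat them as anchors too.

We also allow an anchor block to be renamed, or to be replaced by $x\oplus y$. Here $\oplus:\iota\to\iota\to\iota$ is a fresh constant, and $x\oplus y$ has components $\lambda\vec z.\,{\oplus}\,(x_c\,\vec z)\,(y_c\,\vec z)$. Both new heads inherit the extra binders, so this too is an ordinary substitution on the encoding. Note that $H^+[x\oplus y/u]$ has all possible links.

**Lemma 4.1 (Link Inclusion).** *If $p\in U$, then every link of $W^+[\psi_U/\psi]$ is a link of $H^+[f_p/f]$.*

*Proof.* We would like to obtain $\psi_U$ from $G(f_p,k)$ by instantiating $k$ differently in different factors. To make this a substitution, we bind $k$ locally.

For a fresh constant $\mu$ of the curried type $(\Phi\to\iota)\to\iota$, let $m_\mu$ be the tuple with components
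$$\lambda\vec z.\ \mu\,\bigl(\lambda k.\,(k@x)_c\,\vec z\bigr).$$
Take fresh constants $\mu_j$ and $\oplus_j$, and define three substitutions:
$$\begin{aligned}
\alpha:&\quad \mu_j:=\lambda K.\,K\,k_j,\\
\chi:&\quad \mu_j:=\lambda K.\,{\oplus_j}\,(K\ \mathit{id})\,(K\ \mathit{const}(y)),\\
\sigma:&\quad \oplus_j:=\text{the first projection if } j\in U,\text{ and the second otherwise.}
\end{aligned}$$
Then $m_{\mu_j}\alpha=k_j@x$ and $m_{\mu_j}\chi=x\oplus_j y$. Also, $\alpha\theta_U$ and $\chi\sigma$ agree on every $\mu_j$.

An overbar will mean dropping the indices from $\mu_j$, $k_j$ and $\oplus_j$. This does not change the shape of a term, so links can be transferred across it in either direction.

Let $M=H[m_\mu/u]$. Since $M[f_p/f]=O\langle m_\mu\rangle$, there is a linked term $L$ with underlying term $O\langle m_{\mu_j}\rangle$ such that $\overline L=M^+[f_p/f]$. We compare $L$ with each of the two terms in the statement.

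First, $\bar\alpha$ merely deletes the $\mu$-nodes of $M$ and frees $k$. Hence $M^+\bar\alpha=V^+$, and
$$\overline{L\alpha}=V^+[f_p/f]\ \supseteq\ W^+[G(f,k)/\psi][f_p/f]=\overline{W^+[G_p(\vec k)/\psi]}.$$
Both $L\alpha$ and $W^+[G_p(\vec k)/\psi]$ have underlying term $O\langle k_j@x\rangle$, so the inclusion holds without the bars. Applying $\theta_U$ gives
$$W^+[\psi_U/\psi]\ \subseteq\ L\alpha\theta_U=L\chi\sigma. \tag{4}$$

Second, $M^+\bar\chi$ has underlying term $H[x\oplus y/u]$. Hence $M^+\bar\chi\subseteq H^+[x\oplus y/u]$, and
$$\overline{L\chi}=M^+\bar\chi\,[f_p/f]\ \subseteq\ H^+[f_p/f][x\oplus y/u].$$
Let $L'$ be $O$ with the links of $H^+[f_p/f]$. Restoring indices gives $L\chi\subseteq L'\langle x\oplus_j y\rangle$. Applying $\sigma$ gives $L\chi\sigma\subseteq L'\langle z_j\rangle$. Together with (4), this is the claim. ∎

**Theorem 4.2 (Routes).** *Every even port of $E$ has a route in $i$.*

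*Proof.* Suppose that the port $q$, of length $2N$, has none. Take a fresh constant $s:\iota\to\iota$. Let $t=\eta^\kappa$, where $\kappa$ is $\lambda z.d$ at $q$, is $s$ at every other even port, and is the identity at odd ports. Call a $d$-node *shallow* if fewer than $N$ of its proper ancestors have constant heads.

The term $t(x)$ has a shallow $d$-node. By Lemma 3.1, a shallow $d$-node of $t(i(a))$ would mark the end of a route to $q$, so there is none. Two consequences follow from (L3).

- The term $O$ has a shallow $d$-node $\pi$, because $t(x)$ is its instance at $x_1=x$ and $x_2=\dots=x_n=e$.
- Every shallow $d$-node of $W$ has an ancestor with head in $x$. Otherwise its branch would survive unchanged in $W[i(a)/x]=t(i(\psi@a))$, which is an instance of $t(i(a))$.

Let $h$ be the height of $H$, and choose $n=2h+2$. For each $p$, let $J_p$ be the set of $j$ such that $\pi$ is linked in $H^+[f_p/f]$ to a node whose head in $O$ belongs to $x_j$. By (L2), $|J_p|\le h$.

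Now take $U=\{p,m\}$ with $p\ne m$. In $W^+[\psi_U/\psi]$, the node $\pi$ is a copy of a shallow node of $W$. It is therefore linked to a node with head in $x$. In $O$, the head of that node belongs to $x_p$ or $x_m$. By Lemma 4.1, the link is present in both $H^+[f_p/f]$ and $H^+[f_m/f]$. Hence $p\in J_m$ or $m\in J_p$.

This holds for every pair, so
$$\frac{n(n-1)}2\le\sum_p|J_p|\le nh,$$
contradicting the choice of $n$. ∎

## 5. Recovering the Unit

Routes alone do not produce a preimage of $e$. A route may visit the same variable twice and require it to behave differently each time. We use equations (1)–(3) to show that the routes needed by $e$ are copy paths.

### 5.1. Costs

For each node $v$ of the element $e$ of $E$, let $o_v$ and $p_v$ be its entry and exit, and let $s_v:\iota\to\iota$ be a fresh constant. Let $e^s$ be $e$ with $s_v$ applied to the body of each $v$.

Replacing every $s_v$ by the identity only deletes these constants from a normal form. By (1), doing so in $e^s\cdot x$ or $x\cdot e^s$ yields the identity map. Hence there are words $\ell(q)$ and $r(q)$ in the letters $s_v$, read as composites, such that
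$$e^s\cdot x=\eta^{\ell}(x),\qquad x\cdot e^s=\eta^{r}(x).$$
The same argument, applied to $e^s\cdot a$ and $a\cdot e^s$, defines $\ell$ and $r$ on the ports of $I$. We call $(\ell(q),r(q))$ the *cost* of $q$. The cost $(\varepsilon,\varepsilon)$ is *zero*, and ports of constants have cost zero.

**Lemma 5.1 (Costs).**

1. *The costs of $o_v$ and $p_v$ are $(s_v,\varepsilon)$ and $(\varepsilon,s_v)$, in some order. In particular, these ports belong to $E$, and different nodes of $e$ use different ports.*
2. *Consider the entry and exit of a node of $i$. If one is in $E$ and the other in $I$, their costs are equal. If both are in $I$, both have cost zero. If the entry is in $E$ and has nonzero cost, the exit is in $I$.*

*Proof.* For (1), apply Lemma 3.1 to $e^s\cdot e=e^s=e\cdot e^s$. At the node $v$ we obtain
$$\ell(o_v)\,\ell(p_v)=s_v=r(o_v)\,r(p_v).$$
Take a second alphabet $\tilde s_v$, with corresponding words $\tilde r$. Computing $e^s\cdot e^{\tilde s}$ in both ways gives
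$$\ell(o_v)\ \tilde s_v\ \ell(p_v)=\tilde r(o_v)\ s_v\ \tilde r(p_v).$$
This word is $s_v\tilde s_v$ or $\tilde s_v s_v$, and the two cases are the two orders claimed.

For (2), equation (2) says that $i$ commutes with $\eta^\ell$ and with $\eta^r$. By Lemma 3.1, at each node of $i$ the word contributed by its ports in $I$ equals the word contributed by its ports in $E$. All three statements follow. ∎

Let $D$ be a set of nodes of $e$ that is closed under ancestors. In $e^s$, replace $s_v$ by the identity for $v\in D$, and by $\lambda z.\bot$ otherwise. The result $e_D$ is $e$ with body $\bot$ at the topmost nodes outside $D$, which we call the *frontier*.

By Lemma 3.1, multiplying on the left by $e_D$ replaces a body by $\bot$ if the $\ell$-word of its entry or exit contains some $s_v$ with $v\notin D$. It changes nothing else. The same holds on the right with $r$-words. Call an element $a$ of $I$ *$D$-stable* if $e_D\cdot a=a=a\cdot e_D$.

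**Lemma 5.2 (Uniqueness).** *There is at most one $D$-stable $a$ with $i(a)\sqsupseteq e_D$, and it satisfies $i(a)=e_D$.*

*Proof.* If $z\sqsupseteq e_D$, then $(e_D\cdot z)\cdot e_D=e_D$. Indeed, by Lemma 5.1(1), the nodes of $D$ are kept and each frontier node is cut by one of the two multiplications. So equation (2) gives
$$i(a)=i\bigl((e_D\cdot a)\cdot e_D\bigr)=(e_D\cdot i(a))\cdot e_D=e_D .$$
If $b$ is another such element, equation (3) gives
$$a=a\cdot e_D=a\cdot i(b)=i(a)\cdot b=e_D\cdot b=b. \qquad ∎$$

### 5.2. Constructing the Preimage

**Theorem 5.3 (Unit).** *There is an element $a_0$ of $I$ with $i(a_0)=e$.*

*Proof.* Let $\mathcal Q_D=\{o_v,p_v: v\in D\}$. This set is prefix-closed. The parent of $o_v$, if any, is the exit of the parent node of $v$. The parent of $p_v$ is the entry of the node that binds the head of $v$. We prove the following by induction on $|D|$.

> $(*)$ Every port in $\mathcal Q_D$ has a copy path in $i$, and every even one has no other route.

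First note what $(*)$ provides. Copy paths for odd ports are unique too, since each extends the copy path for its parent. So partners $q\mapsto q'$ are well defined and preserve prefixes. They preserve costs by Lemma 5.1(2), and are therefore distinct by Lemma 5.1(1).

Let $a_D$ be the transport of $e_D$. Its nodes with body other than $\bot$ have costs only in letters from $D$, so it is $D$-stable. Lemmas 3.2(1) and 5.2 give $i(a_D)=e_D$. When $D$ contains every node of $e$, this is the theorem.

For $D=\emptyset$ there is nothing to prove. Assume $(*)$ for $D$, let $v$ be a frontier node, and put $D^+=D\cup\{v\}$.

*Step 1: $o_v$ has a copy path.* If $v$ is a root, the root of $i$ with entry $o_v$ has its exit in $I$ by Lemma 5.1(2), and it is a copy path.

Otherwise let $u$ be the parent of $v$, and let $q_1,\dots,q_k=p_u$ be the prefixes of $p_u$. Extend the copy path for $p_u$ by the child with entry $o_v$. By Lemma 5.1(2), the exit of this child is a port $o'$ of $I$ with the same cost as $o_v$. By scoping, the proper prefixes of $o'$ are $q'_1,\dots,q'_j$ for some even $j$ with $0\le j\le k$. We must show that $j=k$.

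Replacing $s_u$ by $\lambda z.\bot$ removes $s_v$ from $e^s$, and hence from both $e^s\cdot a$ and $a\cdot e^s$. So the cost of some proper prefix $q'_m$ of $o'$ mentions $s_u$. Then $q_m$ is $o_u$ or $p_u$.

Now $q_{k-1}=o_w$, where $w$ is $u$ or an ancestor of $u$, and all shorter prefixes belong to proper ancestors of $w$. Therefore $k-1\le m\le j$. As $j$ and $k$ are even, $j=k$. We put $o_v'=o'$.

*Step 2: every route to $p_v$ is a copy path.* Now let $q_1,\dots,q_k=p_v$ be the prefixes of $p_v$. The port $q_{k-1}$ is the entry of $v$ or of an ancestor of $v$.

Any route to $p_v$ begins with the copy path for $q_{k-1}$. For $k=2$ this is immediate. For $k>2$, its part ending with exit $q_{k-2}$ is a route, hence a copy path by $(*)$, and its next entry is $q_{k-1}$.

Let $n$ be the next node of the route, and $p^*$ its entry, a child of $q'_{k-1}$. If $n$ has exit $p_v$, we are done. Otherwise its exit is a port $o^*$ of $I$, and both $p^*$ and $o^*$ have cost zero. We derive a contradiction.

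The element $a_D$ has a node with entry $o'_v$ and body $\bot$, at which a variable with port $p^*$ is in scope. Form $b$ by replacing this body with that variable, applied to arguments with body $\bot$. Then $b\ne a_D$.

We claim that $i(b)=e_D$. By Lemma 3.2(1), $i(b)\sqsupseteq e_D$. Since $b$ is $D^+$-stable, $i(b)=(e_{D^+}\cdot i(b))\cdot e_{D^+}$. Thus $i(b)$ has body $\bot$ at every frontier node of $D$ other than $v$. Every node of $b$ whose entry has cost zero has body $\bot$, so Lemma 3.2(2) gives body $\bot$ at $v$ as well.

Suppose $o_v$ has cost $(s_v,\varepsilon)$. The new node of $b$ then has empty $r$-words, so $b\cdot e_D=b$. By equation (3),
$$b=b\cdot i(a_D)=i(b)\cdot a_D=e_D\cdot a_D=a_D ,$$
a contradiction. If $o_v$ has cost $(\varepsilon,s_v)$, exchange left and right.

*Step 3: there is exactly one route to $p_v$.* There is at least one by Theorem 4.2. By Step 2, each route extends the partner function to $\mathcal Q_{D^+}$, preserving costs and hence injectivity. Transporting $e_{D^+}$ along it gives a $D^+$-stable $a$ with $i(a)\sqsupseteq e_{D^+}$. Different routes have different last entries and so give different elements. By Lemma 5.2 there is only one. This establishes $(*)$ for $D^+$. ∎

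## 6. Collapse

Theorem 5.3 will give a simply typed inverse to $c_{S,T}$. To see that it is well-typed in LF, we need to know its form.

A map $f:Y\to Z$ is a *hereditary permutation* if its components are $f_c=\lambda\vec z.\,y_{\sigma c}\,\vec M_c$, where $\sigma$ is a bijection and each $\vec M_c$ is a hereditary permutation in the variables $\vec z$ alone. The next lemma is the simply typed case of a theorem of Dezani-Ciancaglini [Dez76]. We include the argument because our maps may contain constants.

**Lemma 6.1 (Invertible Maps).** *An invertible map $f$ is a hereditary permutation. Its inverse $g$ has components $g_{\sigma c}=\lambda\vec z'.\,x_c\,\vec M_c^{-1}$.*

*Proof.* By induction on the size of the blocks. The head of $f_c$ must be a free variable $y_{\sigma c}$, since any other head would persist in $f(g(x))=x$. The same holds for $g$. Comparing heads in the two composites shows that $\sigma$ is a bijection, and that
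$$f_c=\lambda\vec z.\,y_{\sigma c}\,\vec M(y,\vec z),\qquad g_{\sigma c}=\lambda\vec z'.\,x_c\,\vec M'(x,\vec z').$$
Comparing arguments gives
$$\vec M(y,\vec M'(f(y),\vec z'))=\vec z',\qquad \vec M'(x,\vec M(g(x),\vec z))=\vec z.$$
Put $x=f(y)$ in the second equation. With $y$ regarded as constants, $\vec M$ is then invertible. By induction it is a hereditary permutation, so it does not mention $y$. The second equation now shows that $\vec M'$ is its inverse. ∎

**Lemma 6.2 (Typing of Inverses).** *If a hereditary permutation is a well-typed LF substitution between two blocks over a context $\Delta$, then so is its inverse.*

*Proof.* The rules for checking canonical terms do not test the well-formedness of types. We may therefore prove the claim for arbitrary lists of declarations whose index terms are simply typed, by induction on the size of the erased blocks.

Let $f$ go from $\vec y{:}\vec B$ to $\vec x{:}\vec C$, with inverse $g$. Write
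$$f_c=\lambda\vec z.\,y_{\sigma c}\,\vec M,\qquad C_c=\Pi\vec z{:}\vec C'.\,P,\qquad B_{\sigma c}=\Pi\vec z'{:}\vec B'.\,P'.$$
Inverting $f_c\Leftarrow C_c[f]$ shows that $\vec M$ is a well-typed substitution from $\vec z{:}\vec C'[f]$ to $\vec z'{:}\vec B'$, and that $P'[\vec M/\vec z']=P[f]$.

By induction, $\vec M^{-1}$ is well-typed from $\vec z'{:}\vec B'$ to $\vec z{:}\vec C'[f]$. Its terms mention only $\vec z'$. Substituting $g$ for $\vec y$ in all the types of this derivation therefore leaves a derivation, now from $\vec z'{:}\vec B'[g]$ to $\vec z{:}\vec C'$.

Substituting $g$ and $\vec M^{-1}$ in the equation gives $P'[g]=P[\vec M^{-1}/\vec z]$. Thus $\lambda\vec z'.\,x_c\,\vec M^{-1}$ checks against $B_{\sigma c}[g]$, as required. ∎

**Theorem 6.3 (Collapse).** *Let $F$ be a compositional interpretation of an LFR signature in LF, and let $S\le T$ in $\Gamma$. Then $c_{S,T}$ is a hereditary permutation, and is an isomorphism $F_\Gamma(S)\cong F_\Gamma(T)$ over $F\Gamma$.*

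*Proof.* Take $a_0$ from Theorem 5.3. Application of a function of sort $I$ gives a simply typed map $z\mapsto a_0@z$ from the block of $T$ to the block of $S$.

For variables $a$, $z$ and $z'$ in the blocks of $I$, $T$ and $S$, compositionality gives
$$c_{S,T}(a@z)=i(a)@z,\qquad a@\,c_{S,T}(z')=i(a)@z',\qquad e@z=z,\qquad e@z'=z'.$$
Putting $a=a_0$ shows that our map is a two-sided inverse of $c_{S,T}$. Apply Lemmas 6.1 and 6.2. ∎

Let $\Gamma^\top$ be $\Gamma$ with the sort of every hypothesis replaced by $\top$. It depends only on the underlying LF context. Let $\epsilon_\Gamma:\Gamma\to\Gamma^\top$ send each variable to itself.

**Corollary 6.4 (Factorization through Erasure).** *For every compositional interpretation $F$ in LF, the substitutions $F\epsilon_\Gamma:F\Gamma\to F(\Gamma^\top)$ form a natural isomorphism.*

*Proof.* Naturality holds already in LFR. For invertibility, use induction on $\Gamma$ and factor $\epsilon_{\Gamma,x::S}$ as
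$$(\Gamma,x{::}S)\to(\Gamma,x{::}\top)\to(\Gamma^\top,x{::}\top).$$
The image of the first factor is invertible by Theorem 6.3. By Definition 2.1(3), the image of the second is $F\epsilon_\Gamma$ extended by an identity, which is invertible by induction. ∎

**Corollary 6.5 (Inadequacy).** *If an LFR signature has an atomic sort that is well-formed in some context, then no compositional interpretation of it in LF is bijective on substitutions between every pair of contexts.*

*Proof.* Such an interpretation would reflect isomorphisms. For a well-formed atomic sort $Q$, Theorem 6.3 would then make $(\Gamma,x{::}Q)\to(\Gamma,x{::}\top)$ invertible in LFR. Its inverse must send $x$ to $x$, giving $\Gamma,x{::}\top\vdash x\Leftarrow Q$. This is underivable, since $x$ synthesizes only $\top$. ∎

## 7. Conclusion

An interpretation of all LFR contexts in pure LF cannot be coherent, commute with substitution, and still distinguish a sort from the type it refines. This supports the claim of Lovas and Pfenning that refinements are fundamental, independently of any particular translation. Their use of proof irrelevance supplies equations that no choice of LF signature can replace. It also gives a reason to keep refinements primitive, as in [GP23], or to enrich the equality of the target, as is done by rewriting for predicate subtyping in [HB21].

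Dependent types play no part in the obstruction. For given $S\le T$, the proof uses only the further sorts $E,I,\Phi,\Psi,\Theta$, which are built from arrows and binary intersections. It therefore applies equally to intersection refinements of simple types, interpreted in the simply typed $\lambda$-calculus up to $\beta\eta$-equality. Products and a unit type in the target do not help, since they can be curried into blocks.

The theorem does not exclude translations that depend on derivations, or that commute with only some substitutions. Nor does it address coherence up to contextual equivalence, as in [BOS18], or targets with polymorphism or recursive types.

We also leave open the exact order at which the collapse begins. Section 2.2 avoids it for one signature with atomic hypotheses, while our proof uses hypotheses that take functions as arguments. We do not know whether hypotheses taking only atomic arguments already force it.

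## References

[BCGS91] V. Breazu-Tannen, T. Coquand, C. A. Gunter, and A. Scedrov. Inheritance as implicit coercion. *Information and Computation* 93(1), 1991.

[Ber78] G. Berry. Stable models of typed λ-calculi. *ICALP*, 1978.

[BOS18] X. Bi, B. C. d. S. Oliveira, and T. Schrijvers. The essence of nested composition. *ECOOP*, 2018.

[Dez76] M. Dezani-Ciancaglini. Characterization of normal forms possessing inverse in the λ-β-η-calculus. *Theoretical Computer Science* 2, 1976.

[Dun12] J. Dunfield. Elaborating intersection and union types. *ICFP*, 2012. arXiv:1206.5386.

[FP06] M. Fluet and R. Pucella. Phantom types and subtyping. *Journal of Functional Programming* 16(6), 2006.

[GP23] A. Gaulin and B. Pientka. Contextual refinement types. 2023. arXiv:2311.10577.

[HB21] G. Hondet and F. Blanqui. Encoding of predicate subtyping with proof irrelevance in the λΠ-calculus modulo theory. 2021. arXiv:2110.13704.

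[HHP93] R. Harper, F. Honsell, and G. Plotkin. A framework for defining logics. *Journal of the ACM* 40(1), 1993.

[HO00] J. M. E. Hyland and C.-H. L. Ong. On full abstraction for PCF: I, II, and III. *Information and Computation* 163(2), 2000.

[LP10] W. Lovas and F. Pfenning. Refinement types for logical frameworks and their interpretation as proof irrelevance. *Logical Methods in Computer Science* 6(4:5), 2010.

[Pfe01] F. Pfenning. Intensionality, extensionality, and proof irrelevance in modal type theory. *LICS*, 2001.

[Rey91] J. C. Reynolds. The coherence of languages with intersection types. *TACS*, 1991.

[T+23] W. Tang et al. Structural subtyping as parametric polymorphism. *OOPSLA*, 2023. arXiv:2304.08267.
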